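# MISSPECIFIED SYSTEM IDENTIFICATION: MINIMAX RATES FOR NEARLY LINEAR SYSTEMS AND THE LIMITS OF REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust least squares has been proposed as an identification method that tolerates misspecification and keeps the rate $1/\sqrt T$ in every dimension. We determine how far these two aims can be met together for nearly linear systems. We observe one trajectory of a contractive linear system with $n\ge2$ states, standard Gaussian inputs and Gaussian noise of level $\sigma\le1/4$. The dynamics also contain an unknown nonlinearity whose first $\ell$ derivatives are bounded by $\zeta\le\sigma$. Up to constants depending on the dimensions, on $\ell$ and on the confidence level, the minimax error for the linear part is

$$\zeta+T^{-1/2}+(\zeta/\sigma)^{\frac{2(n-1)}{n-1+4\ell}}\;T^{-\frac{4\ell}{n-1+4\ell}}.$$

Hence, for $n>4\ell+1$, every estimator faces a curse of dimensionality. An explicit estimator that knows $\sigma$ and $\zeta$ attains the rate. Robust least squares does not: for every Schatten norm and every radius, its worst-case error has a floor of order $(\zeta/\sigma)^2$.

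## 1 INTRODUCTION

A linear model of a physical system is rarely exact. If the true dynamics are within $\zeta$ of a linear map, that map is ambiguous at the scale $\zeta$. One may therefore hope for an identification error of order $\zeta+1/\sqrt T$ from a trajectory of length $T$.

Misspecification is one of the motivations for the robust least squares estimate (robust LSE) of Anonymous (n.d.). This estimate minimizes the worst prediction loss over a Schatten ball around the empirical second moment matrix. That paper gives an error bound of order $\widetilde{\mathcal O}(1/\sqrt T)$ and contrasts it with the rate $T^{-2/n}$ associated with Wasserstein robust optimization. The bound assumes that the linear model is exact.

We ask whether such a bound can hold under misspecification, for the robust LSE or for any other estimator. In general it cannot. An unmodeled term may act on the same input history at two consecutive times. It then correlates the state with the next disturbance, and so imitates a change in the linear dynamics.

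Our results assume contractive dynamics, Gaussian inputs and noise, and a nonlinearity no larger than the noise level (A1–A3 below). The contributions are the following.

i. We construct two systems with equal second moments at all lags whose linear parts differ by order $(\zeta/\sigma)^2$. On one of them, the robust LSE incurs this error even if an oracle selects its norm and radius. The standard LSE matches this floor, so robustification does not improve the order of the worst-case error.

ii. We prove a lower bound for all estimators whose exponent in $T$ deteriorates with $n$. A single input suffices for the construction. For $\ell=1$ and $\zeta=\sigma$, reaching error $\mathcal O(\sigma)$ takes order $\sigma^{-\max\{2,(n+3)/4\}}$ samples, compared with $\sigma^{-2}$ for an exact model.

iii. We give an estimator, using $\sigma$ and $\zeta$, that matches the lower bound in $T$, $\sigma$ and $\zeta$ without logarithmic factors.

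### FURTHER LITERATURE REVIEW

For exact linear models, finite-sample guarantees for the LSE appear in (Simchowitz et al., 2018; Jedra & Proutiere, 2020; Zhou & Tu, 2026). Tsiamis & Pappas (2021) prove exponential lower bounds when the noise excites few directions, and polynomial upper bounds when it is isotropic. Our noise is isotropic, and the dimension enters the exponent of $T$.

Under misspecification, Ziemann et al. (2023) bound the distance from the LSE to the best linear predictor. That predictor depends only on second moments (Ljung, 2001), and it is known to be sensitive to small nonlinearities (Enqvist, 2005). Section 3 gives the sharp size of this effect in our setting and shows that Schatten regularization cannot reduce it. Xin et al. (2023) learn a linearization from many experiments with chosen initial states. Chatzikiriakos & Iannelli (2026) treat misspecified finite model sets, and Kim & Lavaei (2026) prove limitations of convex one-stage estimators under a mixture of noise and attacks. We know of no earlier minimax rate for the linear part of a nearly linear system observed along one trajectory.

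Our main tools come from semiparametric statistics. The exponent $4\ell/(d+4\ell)$ was found by Robins et al. (2008; 2009) for functionals of independent data with a $d$-dimensional covariate. We borrow their second-order statistic and their comparison of two mixtures, together with sample splitting as in (Newey & Robins, 2018). The moment matching in our lower bound follows work on variance estimation (Wang et al., 2008; Shen et al., 2020).

Those results do not apply directly. Our nonlinearity depends on all the regressors, each response is the next regressor, and no covariate is given. The new steps are to locate a hidden partially linear model (Robinson, 1988) in the dynamics, to show that its covariate has dimension exactly $n-1$ in the worst case, and to build mixtures that agree along a whole trajectory.

### NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the Schatten $p$-norm, with $\|\cdot\|_F=\|\cdot\|_2$. The $i$-th coordinate of $x$ is $x(i)$, and $\mathbf e_i$ is the $i$-th basis vector. The positive constants $c,C,T_0$ may change between lines. They depend only on the dimensions $n,m$, the smoothness $\ell$ and, where present, the significance level $\delta$. In particular, they do not depend on $\sigma$, $\zeta$, $T$ or the system.

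## 2 PROBLEM STATEMENT

Fix integers $n\ge2$, $m\ge1$ and $\ell\ge1$. With $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ and $\theta^\star=[A\ B]$, consider

$$x_{t+1}=\theta^\star z_t+r(z_t)+\sigma w_t,\qquad x_0=0. \tag{1}$$

We observe $z_0,\dots,z_{T-1},x_T$ and estimate $\theta^\star$. The function $r$ is unknown.

### 2.1 Assumptions

Let $0<\sigma\le1/4$ and $0\le\zeta\le\sigma$, and set $\nu=\zeta/\sigma\le1$.

**A1.** $\|A\|\le1/2$ and $\|B\|\le1$.

**A2.** The vectors $u_t\sim\mathcal N(0,I_m)$ and $w_t\sim\mathcal N(0,I_n)$ are all independent.

**A3.** The function $r$ is $\ell$ times continuously differentiable, $r(0)=0$, and $\|\nabla^ir(z)\|\le\zeta$ for all $z$ and $1\le i\le\ell$.

For $\zeta=0$, this is a special case of the setting of Anonymous (n.d.). The Jacobian of the dynamics is everywhere within $\zeta$ of $\theta^\star$. Taking the Jacobian at the origin or an average Jacobian as the target would therefore change errors by at most $\zeta$.

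## 3 ROBUST LEAST SQUARES UNDER MISSPECIFICATION

Let $\widehat\Omega_T$ be the empirical second moment matrix of $(x_{t+1},z_t)$, and let $G(\theta)=[I_n\ \ {-\theta}]^\top[I_n\ \ {-\theta}]$. The robust LSE $\widehat\theta_T^{\,p,\epsilon}$ minimizes

$$\max_{\Omega\succeq0,\ \|\Omega-\widehat\Omega_T\|_p\le\epsilon}\operatorname{tr}(G(\theta)\Omega)=\frac1T\sum_{t<T}|x_{t+1}-\theta z_t|^2+\epsilon\|G(\theta)\|_q, \tag{2}$$

where $1/p+1/q=1$. The identity is Corollary 1 of Anonymous (n.d.). The choice $\epsilon=0$ gives the standard LSE $\overline\theta_T$.

These estimates use only second moments, which do not carry enough information.

**Proposition 1.** *(Equal second moments). There are two systems satisfying A1–A3 whose stationary processes $(z_t)$ have mean zero and equal autocovariances at every lag, while their linear parts differ by at least $c\nu^2$ in operator norm.*

The next theorem gives the finite-sample consequence and shows that the order $\nu^2$ is sharp.

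**Theorem 1.** *(Error of the robust LSE). Fix $\delta\in(0,1)$ and let $T\ge T_0$.*

*(a) For every system satisfying A1–A3, with probability at least $1-\delta$,*

$$\|\overline\theta_T-\theta^\star\|\le C\big(\zeta+\nu^2+T^{-1/2}\big).$$

*(b) There is a system satisfying A1–A3, independent of $T$, for which with probability at least $1-\delta$,*

$$\inf_{1\le p\le\infty,\ \epsilon\ge0}\|\widehat\theta_T^{\,p,\epsilon}-\theta^\star\|\ge c\nu^2-CT^{-1/2}.$$

When $\zeta=\sigma$, the limiting error in (b) is at least a constant, however small the nonlinearity is.

## 4 OPTIMAL PERFORMANCE GUARANTEES

We now allow arbitrary estimators, which may depend on $\sigma$ and $\zeta$. Put $d=n-1$ and

$$\Psi_T=\nu^{\frac{2d}{d+4\ell}}\;T^{-\frac{4\ell}{d+4\ell}}.$$

### 4.1 Lower Bound

**Theorem 2.** *(Minimax lower bound). For every $T\ge1$ and every estimator $\widehat\theta$, there is a system satisfying A1–A3 such that*

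$$\mathbb P\Big[\|\widehat\theta-\theta^\star\|\ge c\big(\zeta+T^{-1/2}+\Psi_T\big)\Big]\ge\frac13 .$$

In the construction, $d$ coordinates store the last $d$ values of one input. The remaining coordinate receives a rapidly varying random function of this stored history. Each history is read twice, once just before it is stored and once just after. The resulting moving average cancels an autoregressive coefficient of order $\Psi_T$. The cancellation can be detected only after many pairs of histories have nearly coincided.

### 4.2 An Optimal Estimator

Let $N=\lfloor T/5\rfloor$, $\mathcal I=\{2N,\dots,3N-1\}$ and $\mathcal I'=\{4N,\dots,5N-1\}$. We write $\langle F\rangle$ and $\langle F\rangle'$ for the averages of a sequence $F_t$ over $\mathcal I$ and $\mathcal I'$. Let $\mathbf u_t=(u_{t-1},u_{t-2},\dots)$, with zeros at negative times.

**Step 1 (pilot).** Compute the LSE $\widetilde\theta=[\widetilde A\ \widetilde B]$ from the first $N$ transitions, subject to the constraints in A1.

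**Step 2 (covariate).** Form $\widetilde H=[\widetilde B\ \ \widetilde A\widetilde B\ \ \widetilde A^2\widetilde B\ \cdots]$. Let the $d'\le n$ rows of $R$ be its right singular vectors with singular value above $K\sigma$. The constant $K$ is fixed in Appendix A.5. Set $S=\widetilde HR^\top$ and

$$g_t=R\mathbf u_t,\qquad X_t=\frac{x_t-Sg_t}{\sigma},\qquad Y_t=\frac{x_{t+1}-\widetilde\theta z_t}{\sigma}.$$

**Step 3 (correction).** If $d'=n$, use $g_t$ as an instrument and set $\widehat\Delta=\sigma\langle Yg^\top\rangle\langle xg^\top\rangle^{-1}$.

If $d'<n$, split $\mathcal Q=[0,1)^{d'}$ into cubes of side $h$, where $1/h=\max\{1,\lceil(\nu^2T)^{2/(d+4\ell)}\rceil\}$. Consider the functions that vanish outside $\mathcal Q$ and are polynomials of degree less than $\ell$ on each cube. Let $(f_\alpha)$ be a basis of this space, orthonormal under $\mathcal N(0,I_{d'})$. For $d'=0$, take the single function $1$. Define

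$$U(Y,X)=\langle \mathbf 1_{\mathcal Q}(g)YX^\top\rangle-\sum_\alpha\langle f_\alpha(g)Y\rangle\,\langle f_\alpha(g)X^\top\rangle',\qquad \widehat\Delta=U(Y,X)\,U(X,X)^{-1}.$$

The output is $\widehat\theta=[\widetilde A+\widehat\Delta\ \ \widetilde B]$. If an inverse does not exist or $T<T_0$, the output is $0$.

**Theorem 3.** *(Matching upper bound). Fix $\delta\in(0,1)$. For every $T\ge1$ and every system satisfying A1–A3, this estimator satisfies*

$$\mathbb P\Big[\|\widehat\theta-\theta^\star\|\le C\big(\zeta+T^{-1/2}+\Psi_T\big)\Big]\ge1-\delta .$$

The bound in Theorem 2 of Anonymous (n.d.) contains a factor of order $\sigma^{-2}$. It is natural to ask whether a fixed power of $1/\sigma$ can restore the rate $1/\sqrt T$. The required power grows linearly with $n$.

**Corollary 1.** *Fix $k\ge0$. There are estimators and a constant $C$ such that*

$$\mathbb P\big[\|\widehat\theta-\theta^\star\|\le C(\zeta+\sigma^{-k}T^{-1/2})\big]\ge0.9$$

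*for all $T$, all $\zeta\le\sigma\le1/4$ and all systems satisfying A1–A3, if and only if $k\ge(n-1-4\ell)/(8\ell)$.*

For example, let $\ell=1$. The error $\mathcal O(\zeta+1/\sqrt T)$ is attainable exactly when $n\le5$. With the extra factor $\sigma^{-2}$, it is attainable exactly when $n\le21$.

Theorems 1 and 2 also show that every data-driven choice of $(p,\epsilon)$ has worst-case error at least of order $\zeta+\nu^2+T^{-1/2}$. The choice $\epsilon=0$ attains this order.

## 5 CONCLUDING REMARKS

Under A1–A3, a nonlinearity as small as the noise can defeat every robust LSE. Other estimators can remove the excess bias, but the number of samples they need has an exponent that grows with the state dimension.

Our hard systems have a direction that the noise excites and the input does not. Some weakly actuated direction is necessary. If the controllability Gramian is bounded below by a constant, formula (6) shows that the standard LSE already achieves $\mathcal O(\zeta+1/\sqrt T)$.

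We have not determined the rate for $\zeta>\sigma$ or the dependence of the constants on $n$. Adaptation to unknown $\sigma$ and $\zeta$ is also left open.

## REFERENCES

Anonymous. Robust system identification: Non-asymptotic guarantees and connection to regularization. Manuscript under double-blind review, n.d.

N. Chatzikiriakos and A. Iannelli. Finite-sample LTI system identification from a misspecified finite model set. arXiv:2610.40387, 2026.

M. Enqvist. *Linear Models of Nonlinear Systems*. PhD thesis, Linköping University, 2005.

Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937, 2020.

J. Kim and J. Lavaei. System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288, 2026.

L. Ljung. Estimating linear time-invariant models of nonlinear time-varying systems. *European Journal of Control*, 7, 2001.

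W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 56, 1988.

Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 2020.

M. Simchowitz, H. Mania, S. Tu, M. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *COLT*, 2018.

A. Tsiamis and G. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.

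L. Wang, L. Brown, T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 2008.

W. B. Wu. Nonlinear system theory: Another look at dependence. *PNAS*, 102, 2005.

L. Xin, G. Chiu, and S. Sundaram. Learning linearized models from nonlinear systems with finite data. In *IEEE CDC*, 2023.

Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

I. Ziemann, S. Tu, G. Pappas, and N. Matni. The noise level in linear regression with dependent data. In *NeurIPS*, 2023.

# A APPENDIX

## A.1 PRELIMINARIES

Let $\omega_t=(u_t,w_t)$ and $\gamma=4/5$. In the spirit of Wu (2005), call a process $F_t=F(\omega_t,\omega_{t-1},\dots)$ *regular* if

$$F(0)=0,\qquad |F(\omega)-F(\omega')|\le C\sum_{k\ge0}\gamma^k|\omega_{-k}-\omega'_{-k}|.$$

Its *observed* version has $\omega_t=0$ for $t<0$. Its *stationary* version uses a two-sided i.i.d. Gaussian sequence. Expectations written without a time index refer to the stationary version.

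**Lemma 1.** *If $\|A\|\le1/2$ and $M_k=PA^kB$ for some matrices $P,B$, then $\|M_k\|\le C\gamma^k\max_{i<n}\|M_i\|$.*

*Proof.* The product $\det(I-\lambda A)\sum_kM_k\lambda^k$ is a polynomial in $\lambda$ of degree less than $n$. Its coefficients are therefore bounded by $C\max_{i<n}\|M_i\|$. For $|\lambda|\le5/4$, the determinant has modulus at least $(3/8)^n$. Cauchy's estimate gives the claim. □

**Lemma 2.** *Let $F_t$ be a product of at most two scalar regular processes.*

*(a) In either version, an average of $N$ consecutive values of $F_t$ is within $C/\sqrt N$ of $\mathbb EF$ in $L^2$.*

*(b) Let $g_t=R\mathbf u_t$ be regular, with $RR^\top=I_{d'}$ and $d'\le n$. In the stationary version, every $f$ with finite Lebesgue norm $\|f\|_{L^2}$ satisfies*

$$\operatorname{Var}\Big(\frac1N\sum_{t=1}^Nf(g_t)F_t\Big)\le\frac CN\|f\|_{L^2}^2 .$$

*Proof.* (a) Setting all arguments at lags $k$ and beyond to zero changes $F_t$ by at most $C\gamma^k$ in $L^2$. Hence the stationary covariances decay geometrically. For the same reason, the two versions differ by at most $C\gamma^t$ in $L^2$ at time $t$.

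(b) Write $\mathbf u_t=R^\top g_t+\mathbf u^\perp$, where $\mathbf u^\perp$ is independent of $g_t$. Regularity gives $\mathbb E[F^2\mid g]\le C(1+|g|^4)$. Multiplying by the Gaussian density yields $\mathbb E[f(g)^2F^2]\le C\|f\|_{L^2}^2$. This bounds every covariance. It remains to prove geometric decay for lags $k$ above a constant.

Split the arguments at time $k$ into $\omega'=(\omega_1,\dots,\omega_k)$ and $\omega''=(\omega_0,\omega_{-1},\dots)$. Then $g_k=R'\omega'+R''\omega''$, and $R'R'^\top\succeq I/2$ for large $k$. The centered Gaussian vector

$$b=R'^\top(R'R'^\top)^{-1}R''\omega''$$

satisfies $\mathbb E|b|^2\le C\gamma^{2k}$ and $g_k=R'(\omega'+b)$. With $\Lambda=\exp(b^\top\omega'-|b|^2/2)$, a change of variables gives

$$\mathbb E[f(g_k)F_k\mid\omega'']=\mathbb E_{\omega'}\big[f(R'\omega')F(\omega'-b,\omega'')\Lambda\big].$$

We have $\mathbb E_{\omega'}(\Lambda-1)^4\le C|b|^4e^{C|b|^2}$, so $\Lambda-1$ has $L^4$ norm at most $C\gamma^k$ for large $k$. By regularity, so does $F(\omega'-b,\omega'')-F(\omega',0)$.

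The vector $R'\omega'$ has bounded density. By Cauchy–Schwarz, the conditional expectation above is therefore within $C\gamma^k\|f\|_{L^2}$, in $L^2$, of the constant $\mathbb E[f(R'\omega')F(\omega',0)]$. Since $f(g_0)F_0$ is a function of $\omega''$, the covariance at lag $k$ is at most $C\gamma^k\|f\|_{L^2}^2$. □

Define $H=[B\ AB\ A^2B\ \cdots]$, $V=\operatorname{diag}(HH^\top+\sigma^2I_n,\ I_m)$ and $\bar z_t=V^{-1/2}z_t$. Unrolling (1) gives

$$x_t=H\mathbf u_t+\sigma\bar X_t,\qquad \bar X_t=\sum_{k\ge0}A^k\big(w_{t-1-k}+r(z_{t-1-k})/\sigma\big). \tag{3}$$

**Lemma 3.** *The processes $z_t$, $\bar X_t$ and $\bar z_t$ are regular. With probability at least $1-C/N$, we have $N^{-1}\sum_{t<N}\bar z_t\bar z_t^\top\succeq cI$.*

*Proof.* The map in (1) is $3/4$-Lipschitz in the state. Hence the stationary solution exists and $z_t$ is regular. Since $\zeta\le\sigma$, so is $\bar X_t$. The matrix $(HH^\top+\sigma^2I)^{-1/2}H$ has norm at most one, so Lemma 1 and (3) show that $\bar z_t$ is regular.

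For a unit vector $b$, the stationary $L^2$ norm of $b^\top x_t$ is at least $\sigma$, because of $w_{t-1}$. By (3), it is also at least $|H^\top b|-C\sigma$. Thus $\mathbb Exx^\top\succeq c(HH^\top+\sigma^2I)$. Since $u_t$ is centered and independent of $x_t$, we get $\mathbb E\bar z\bar z^\top\succeq cI$. Now apply Lemma 2(a) and Chebyshev's inequality. □

Both lower bound constructions use the following parameters. Given $a\in[0,1/2]$ and $\kappa\in(0,1]$, let $\beta\in[0,1]$ solve $\beta/(1+\beta^2)=\kappa a^2/(1+2a^2)$, and put $v=(1+2a^2)/(1+\beta^2)$. Then

$$1+2a^2=v(1+\beta^2),\qquad \kappa a^2=v\beta, \tag{4}$$

$$\tfrac23\kappa a^2\le\beta\le2a^2\le\tfrac12,\qquad 1\le v\le1+2a^2. \tag{5}$$

## A.2 PROOF OF PROPOSITION 1

*Proof.* Choose a linear combination $f(s)$ of $1-\cos s$ and $1-\cos2s$ with mean zero and variance one under $\mathcal N(0,1)$. It is even, vanishes at zero, and has bounded derivatives.

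In both systems, let $x_{t+1}(1)=u_t(1)+\sigma w_t(1)$, and let $x_{t+1}(i)=\sigma w_t(i)$ for $1<i<n$. Put $\varrho=(1+\sigma^2)^{-1/2}\ge1/2$ and

$$\kappa=\mathbb E\big[f(u_t(1))\,f(\varrho x_{t+1}(1))\big].$$

If $\hat f_j$ are the Hermite coefficients of $f$, then $\kappa=\sum_j\hat f_j^{\,2}\varrho^j\in[c,1]$.

Take $a=c_0\nu$, and let $\beta,v$ be as in (4). The two systems differ only in the coordinate $y_t=x_t(n)/\sigma$:

$$\begin{aligned}\text{System 0:}\quad&y_{t+1}=\sqrt{v-1}\,f(u_t(1))+w_t(n),\\ \text{System 1:}\quad&y_{t+1}=\beta y_t+a\big[f(u_t(1))-f(\varrho x_t(1))\big]+w_t(n).\end{aligned}$$

For a small constant $c_0$, both satisfy A1–A3. Their matrices $A$ are $0$ and $\beta\mathbf e_n\mathbf e_n^\top$, and $\beta\ge c\nu^2$.

In System 0, the stationary process $y_t$ is centered white noise of variance $v$. In System 1, the process $y_{t+1}-\beta y_t$ is centered. It has variance $1+2a^2$, covariance $-\kappa a^2$ at lag one, and no other correlation. By (4), its spectral density is $v|1-\beta e^{i\lambda}|^2$. So $y_t$ is again white with variance $v$.

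The other coordinates of $z_t$ have the same law in both systems. They are uncorrelated with $y$ at all lags, because they are linear in the Gaussian variables, do not involve $w(n)$, and $f$ is even. □

## A.3 PROOF OF THEOREM 1

*Proof.* (a) Let $z_t^0$ be the stationary Gaussian solution with $r$ replaced by zero and the same driving sequence. By (3), $z-z^0$ has $L^2$ norm at most $C\zeta$.

Put $D=\mathbb E\nabla r(z^0)$ and $\tilde r(z)=r(z)-Dz$. Then $\|D\|\le\zeta$, and $\tilde r$ is $2\zeta$-Lipschitz. Gaussian integration by parts gives $\mathbb E[\tilde r(z^0)z^{0\top}]=0$. With the regular process $\chi_t=\tilde r(z_t)/\sigma+w_t$, we have

$$\overline\theta_T-\theta^\star=D+\Big(\frac1T\sum_{t<T}\chi_t\bar z_t^\top\Big)\Big(\frac1T\sum_{t<T}\bar z_t\bar z_t^\top\Big)^{-1}\sigma V^{-1/2}. \tag{6}$$

Here $\|\sigma V^{-1/2}\|\le1$. Moreover,

$$\sigma\,\mathbb E\chi\bar z^\top=\mathbb E\big[(\tilde r(z)-\tilde r(z^0))\bar z^\top\big]+\mathbb E\big[\tilde r(z^0)(z-z^0)^\top\big]V^{-1/2}.$$

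The right side has norm at most $C(\zeta^2+\zeta^2/\sigma)$, so $\|\mathbb E\chi\bar z^\top\|\le C\nu^2$. Lemmas 2(a) and 3 complete the proof.

(b) Use System 1 above, and let $\vartheta^\top$ be the last row of a minimizer of (2). The nonzero eigenvalues of $G(\theta)$ are those of $I+\theta\theta^\top$. Setting a row of $\theta$ to zero increases no singular value, so it does not increase the penalty. Optimality therefore implies

$$\frac1T\sum_{t<T}(\vartheta^\top z_t)^2\le\frac{2\sigma}{T}\sum_{t<T}y_{t+1}\,\vartheta^\top z_t .$$

The stationary mean of $y_{t+1}\bar z_t$ is zero. By Lemmas 2(a) and 3, with probability at least $1-\delta$,

$$c|V^{1/2}\vartheta|^2\le C\sigma T^{-1/2}|V^{1/2}\vartheta|.$$

The event does not depend on $(p,\epsilon)$. On it, $|\vartheta|\le CT^{-1/2}$, whereas the last row of $\theta^\star$ has norm $\beta\ge c\nu^2$. □

## A.4 PROOF OF THEOREM 2

*Proof.* We use Le Cam's argument. Suppose that two priors on systems have fixed linear parts at distance $\beta$, and that the induced laws of the data are within $1/3$ in total variation. Then every estimator errs by at least $\beta/2$, with probability at least $1/3$, on some system. It suffices to treat the largest of the three terms.

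For the term $\zeta$, take $B=0$. The pairs $(A,r)=(\zeta\mathbf e_1\mathbf e_1^\top,0)$ and $(0,\zeta x(1)\mathbf e_1)$ generate the same data.

For the term $T^{-1/2}$, take $B=0$ and $r=0$, and compare $A=0$ with $A=\mathbf e_1\mathbf e_1^\top/(2\sqrt T)$. The Kullback–Leibler divergence of the first law from the second is at most $1/8$. By Pinsker's inequality, the total variation is at most $1/4$.

Now assume $\Psi_T\ge\max\{\zeta,T^{-1/2}\}$. Set $h=(\nu^2T)^{-2/(d+4\ell)}$ and $k=d+4\ell$. Then $\Psi_T=\nu^2h^{2\ell}\le1$, and

$$\Psi_T^2T^2h^d=1,\qquad T\Psi_T^k\le1,\qquad Th^d\le1,\qquad (\sigma/h)^2\le\Psi_T . \tag{7}$$

The third relation follows from the first and $\Psi_T\ge T^{-1/2}$. It gives $h\le1$. The fourth follows from $(\sigma/h)^2=\zeta^2h^{2\ell-2}/\Psi_T$ and $\zeta\le\Psi_T$.

**Step 1: localized unit vectors.** Choose a smooth function $\phi$ supported in $[-1,1]^d$ whose translates $\phi_j=\phi(\cdot-j)$, $j\in\mathbb Z^d$, satisfy $\sum_j\phi_j^2=1$. Choose a smooth function $\psi$ with values in $[0,1]$, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. With $\kappa=1/(7^d+1)$, define

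$$\mathsf P=\sqrt\kappa\Big(\phi_j^2,\ \ \phi_j\big(\kappa^{-1}-\textstyle\sum_i\phi_i^4\big)^{1/2},\ \ 0\Big)_{j\in\mathbb Z^d},$$

$$\mathsf Q=\sqrt\kappa\Big(\psi_j,\ \ 0,\ \ \phi_j\big(\kappa^{-1}-\textstyle\sum_i\psi_i^2\big)^{1/2}\Big)_{j\in\mathbb Z^d}.$$

The three coordinates attached to $j$ are supported in $j+[-3,3]^d$. Their derivatives up to order $\ell$ are bounded by $C$. Furthermore,

$$|\mathsf P(s)|=|\mathsf Q(s)|=1,\qquad \mathsf P(s)^\top\mathsf Q(s')=\kappa\quad\text{whenever }|s-s'|\le1. \tag{8}$$

The inner product is exactly constant near the diagonal. This prevents the noise added between the two readings of a history from revealing the hypothesis.

**Step 2: the priors.** Write $x_t=(s_t,\sigma y_t)\in\mathbb R^d\times\mathbb R$. Let $J$ be one half of the lower shift matrix on $\mathbb R^d$. Under both hypotheses,

$$s_{t+1}=\bar s_{t+1}+\sigma w'_t,\qquad \bar s_{t+1}=Js_t+u_t(1)\mathbf e_1,$$

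where $w_t'$ consists of the first $d$ coordinates of $w_t$, and $\bar s_0=0$. Put $\mathsf P_t=\mathsf P(\bar s_t/h)$ and $\mathsf Q_t=\mathsf Q(s_t/h)$. Both $\mathsf P_{t+1}$ and $\mathsf Q_t$ are functions of $z_t$.

Take $a=c_0\nu h^\ell$, so that $a^2=c_0^2\Psi_T$, and let $\beta,v$ be as in (4). The hypotheses are

$$\begin{aligned}\mathcal H_0:\quad&y_{t+1}=\sqrt{v-1}\,\xi^\top\mathsf P_{t+1}+w_t(n),\\ \mathcal H_1:\quad&y_{t+1}=\beta y_t+a\,\xi^\top(\mathsf P_{t+1}-\mathsf Q_t)+w_t(n).\end{aligned}$$

The coefficients $\xi_\alpha$ attached to sites with $\max_i|j(i)|\le3$ are zero. The others are drawn independently from the $k$-point Gauss–Hermite law. This law is bounded and shares its first $2k-1$ moments with $\mathcal N(0,1)$.

Every resulting $r$ vanishes near the origin. Only boundedly many coordinates of $\mathsf P$ and $\mathsf Q$ are nonzero near any point. Hence $\|\nabla^ir\|\le C\sigma ah^{-i}\le Cc_0\zeta$ for $1\le i\le\ell$, and A1–A3 hold for small $c_0$. The matrices $A$ are $\operatorname{diag}(J,0)$ and $\operatorname{diag}(J,\beta)$.

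The inputs and the path $(s_t)$ have the same law under both hypotheses and are independent of $\xi$. We condition on them and bound the expected total variation between the two laws of $\mathbf y=(y_1,\dots,y_T)$.

**Step 3: near coincidences are rare.** For $t\ge d$, coordinate $i$ of $s_t$ or $\bar s_t$ equals $2^{1-i}u_{t-i}(1)$ plus process noise. Subtract $s_{t'}$ or $\bar s_{t'}$ for any $t'<t$. The result is an affine function of $(u_{t-1}(1),\dots,u_{t-d}(1))$ whose matrix is triangular with diagonal entries $2^{1-i}$. So all these vectors and differences have densities bounded by $C$.

Let $N_j$ count the times $0\le t\le T$ at which $s_t/h$ or $\bar s_t/h$ lies in $j+[-3,3]^d$. Then $\mathbb EN_j\le d+CTh^d\le C$ and $\sum_jN_j\le CT$.

Since $J^d=0$, the indicators in $N_j$ split into $d$ groups, each consisting of independent variables. A sum of independent indicators with mean $\mu\le C$ has $k$-th moment at most $C\mu$. Therefore

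$$\mathbb E\sum_jN_j^k\le CT. \tag{9}$$

**Step 4: Gaussian coefficients.** Let $Z$ be the lower shift matrix on $\mathbb R^T$, and let $L=I-\beta Z$. Under $\mathcal H_1$,

$$L\mathbf y=\mathbf w+\sum_\alpha\xi_\alpha b_\alpha ,$$

where $\mathbf w\sim\mathcal N(0,I_T)$, and $|b_\alpha|^2\le Ca^2N_j$ if $\alpha$ is attached to $j$. Only finitely many $b_\alpha$ are nonzero. The same representation holds under $\mathcal H_0$ with $L$ replaced by $I$.

Replace the coefficients one at a time by independent standard Gaussians. Taylor's theorem for the standard normal density $\varphi$ gives

$$\Big\|\varphi(\cdot-\lambda)-\sum_{i<2k}\frac{(-\lambda)^i}{i!}\varphi^{(i)}\Big\|_{L^1}\le C|\lambda|^{2k}.$$

Apply this in the direction of $b_\alpha$. By moment matching, replacing a Gauss–Hermite coefficient costs at most $C|b_\alpha|^{2k}$ in total variation. Adding the other independent summands cannot increase this cost. Replacing one of the boundedly many zero coefficients costs at most $C|b_\alpha|$.

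By (7) and (9), the expected total cost is at most $Ca^{2k}T+Ca\le Cc_0$.

**Step 5: cancellation.** After this replacement, $\mathbf y\sim\mathcal N(0,\Sigma_i)$ under $\mathcal H_i$, where

$$\Sigma_0=I+(v-1)\big[\mathsf P_t^\top\mathsf P_{t'}\big]_{t,t'},\qquad L\Sigma_1L^\top=I+a^2\big[(\mathsf P_t-\mathsf Q_{t-1})^\top(\mathsf P_{t'}-\mathsf Q_{t'-1})\big]_{t,t'}.$$

Suppose that $\mathsf P_t^\top\mathsf Q_t=\kappa$ for every $t$, and that vectors with different time indices are orthogonal. By (4), the two right sides then equal $vI$ and $vLL^\top+v\beta^2\mathbf e_1\mathbf e_1^\top$.

Let $N_{\rm bad}$ count the inner products that violate these relations. By (8), the first kind requires $\sigma|w'_{t-1}|>h$. This has probability at most $C(\sigma/h)^{2k}\le C/T$, by (7). The second kind requires two points within $6h$ of each other in every coordinate. Step 3 thus gives

$$\mathbb EN_{\rm bad}\le C(1+T^2h^d).$$

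Each violation changes boundedly many entries by at most $Ca^2$. Since $\|L^{-1}\|\le2$,

$$\mathbb E\|\Sigma_i-vI\|_F^2\le Ca^4(1+T^2h^d)\le Cc_0^4,\qquad i=0,1.$$

The eigenvalues $\lambda$ of $\Sigma_i/v$ are at least $1/4$, and $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. So the expected divergence of $\mathcal N(0,\Sigma_i)$ from $\mathcal N(0,vI)$ is at most $Cc_0^4$.

By Pinsker's inequality and Step 4, the two laws of the data are within $Cc_0$ in total variation. Fix $c_0$ so that this is at most $1/3$. By (5), the linear parts differ by $\beta\ge c\Psi_T$. □

## A.5 PROOF OF THEOREM 3

*Proof.* For $T<T_0$, enlarge $C$. For $T\ge T_0$, we use finitely many events whose failure probabilities sum to at most $\delta$ once the constants are large enough. Put $\nu'=\nu+T^{-1/2}\le2$ and $\Delta=[\Delta_A\ \Delta_B]=\theta^\star-\widetilde\theta$.

**Step 1: the pilot.** Since $\theta^\star$ is feasible for the constrained LSE,

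$$\frac1N\sum_{t<N}|\Delta z_t|^2\le2\|\Delta V^{1/2}\|_F\,\Big\|\frac1N\sum_{t<N}\big(r(z_t)+\sigma w_t\big)\bar z_t^\top\Big\|_F .$$

The last factor has expectation at most $C\sigma\nu'$, because $|r(z)|\le\zeta|z|$ and the noise terms are martingale differences. By Lemma 3 and Markov's inequality, we may assume $\|\Delta V^{1/2}\|_F\le C\sigma\nu'$. In particular, $\|\Delta_B\|$ and $\|\Delta_AH\|$ are at most $C\sigma\nu'$. This proves the required bound for $\widetilde B$.

Lemma 1 gives $\|\Delta_AA^kB\|\le C\sigma\nu'\gamma^k$. We also have $\|\Delta_A\|\le1$ and

$$A^kB-\widetilde A^k\widetilde B=\widetilde A^k\Delta_B+\sum_{i<k}\widetilde A^i\Delta_AA^{k-1-i}B.$$

It follows that

$$\|A^kB-\widetilde A^k\widetilde B\|\le C\sigma\nu'\gamma^k,\qquad \|\Delta_AS\|\le\|\Delta_A\widetilde H\|\le C\sigma\nu'. \tag{10}$$

Let $\widetilde H_0=\widetilde H-SR$. Then $\|\widetilde H_0\|\le K\sigma$ and $\widetilde H_0R^\top=0$. Both $R$ and $\widetilde H_0$ are left multiples of $\widetilde H$, so Lemma 1 applies to their blocks. From (1) and (3),

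$$X_t=\bar X_t+\sigma^{-1}(H-\widetilde H)\mathbf u_t+\sigma^{-1}\widetilde H_0\mathbf u_t, \tag{11}$$

$$Y_t=\Delta_AX_t+\eta_t,\qquad \eta_t=\sigma^{-1}\big(\Delta_ASg_t+\Delta_Bu_t+r(z_t)\big)+w_t. \tag{12}$$

Hence $g_t$, $X_t$ and $\eta_t$ are regular, uniformly over all pilots satisfying these bounds.

**Step 2: independent blocks.** When evaluating a regular process on $\mathcal I$, replace all $\omega_\tau$ with $\tau<N$ by fresh Gaussian vectors. On $\mathcal I'$, replace all $\omega_\tau$ with $\tau<3N$ by another fresh sequence. Given the pilot, the modified blocks are stationary and independent.

With probability at least $1-CN\gamma^{N/2}$, every value changes by at most $\gamma^{N/2}$. With probability at least $1-CNh^{-1}\gamma^{N/2}$, no modified $g_t$ is within that distance of a cube boundary.

The number of functions $f_\alpha$, their sizes, and their Lipschitz constants inside cubes are bounded by polynomials in $T$. So the statistics below change by at most $1/T$, with probability tending to one uniformly. We may therefore condition on the pilot and work with the modified blocks.

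**Step 3: the case $d'=n$.** Here $\|\sigma S^{-1}\|\le1/K$ and $\widetilde H_0=0$. By (11), $\|\mathbb EXg^\top\|\le C_1$ with $C_1$ independent of $K$. We fix $K=4C_1$.

Put $D=\mathbb E\nabla_xr(Sg,u)$, so that $\|D\|\le\zeta$. Define the regular process

$$\chi_t=\sigma^{-1}\big(\Delta_Bu_t+r(z_t)-Dx_t\big)+w_t.$$

Then

$$\widehat\Delta-\Delta_A=D+\langle\chi g^\top\rangle\big(\langle gg^\top\rangle+\sigma S^{-1}\langle Xg^\top\rangle\big)^{-1}\sigma S^{-1}.$$

Gaussian integration by parts gives $\mathbb E[(r(Sg,u)-DSg)g^\top]=0$. Since $x=Sg+\sigma X$, we obtain $\|\mathbb E\chi g^\top\|\le C\zeta$. The matrix in parentheses has mean within $1/4$ of $I$. Lemma 2(a) now yields $\|\widehat\Delta-\Delta_A\|\le C(\zeta+T^{-1/2})$.

**Step 4: smoothness in the case $d'\le d$.** Call a function of $g$ *$M$-smooth* if it and its derivatives of order less than $\ell$ are $M$-Lipschitz. This property passes to averages and pointwise limits. By Taylor's theorem, such a function is within $CMh^\ell$ of a polynomial of degree less than $\ell$ on each cube.

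We claim that $\mathbb E[X\mid g]$ is $C\nu'$-smooth. Write $\mathbf u_t=R^\top g+\mathbf u^\perp$, and fix $\mathbf u^\perp$ and the process noise. Each past input is then affine in $g$, with slope at most one.

Start (1) from zero at a remote time, and differentiate $i\le\ell$ times in $g$. This gives

$$\partial^ix_{\tau+1}=\big(A+\nabla_xr(z_\tau)\big)\partial^ix_\tau+E_{i,\tau},$$

where $E_{i,\tau}$ is bounded once the derivatives of orders $1,\dots,i-1$ are bounded. The matrix in parentheses has norm at most $3/4$. By induction on $i$, all these derivatives are bounded by $C$, uniformly in the starting time.

Thus $r(z_\tau)/\sigma$ is $C\nu$-smooth, and by (3) so is $\bar X_t$. The second term of (11) is affine in $g$ with slope at most $C\nu'$. The third does not depend on $g$. Averaging proves the claim.

**Step 5: bias.** By (12),

$$\widehat\Delta-\Delta_A=U(\eta,X)\,U(X,X)^{-1}.$$

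For a square-integrable process $F$, let $\mu_F=\mathbf 1_{\mathcal Q}(g)\,\mathbb E[F\mid g]$. Let $\Pi$ be the orthogonal projection onto the span of the $f_\alpha$. Independence of the blocks gives

$$\mathbb EU(F,X)=\mathbb E\big[\mathbf 1_{\mathcal Q}(g)\operatorname{Cov}(F,X\mid g)\big]+\mathbb E\big[(\mu_F-\Pi\mu_F)(\mu_X-\Pi\mu_X)^\top\big]. \tag{13}$$

The vector $w_{t-1}$ is independent of $(g_t,X_t-w_{t-1})$. Hence $\operatorname{Cov}(X\mid g)\succeq I$, and $\mathbb EU(X,X)\succeq cI$.

Split $\eta_t=\eta^{(1)}_t+\eta^{(2)}_t$, where

$$\eta_t^{(1)}=\sigma^{-1}\big(\Delta_ASg_t+\Delta_Bu_t+r(Sg_t,u_t)\big)+w_t,\qquad |\eta_t^{(2)}|\le\zeta|X_t|.$$

By Cauchy–Schwarz, $\eta^{(2)}$ contributes at most $C\zeta$ to (13). Given $g_t$, the variable $\eta_t^{(1)}$ is independent of $X_t$, so its conditional covariance term vanishes. Its conditional mean is $C\nu'$-smooth, by (10), A3 and $\|S\|\le2$. Step 4 therefore gives

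$$\|\mathbb EU(\eta,X)\|\le C\big(\zeta+\nu'^2h^{2\ell}\big). \tag{14}$$

**Step 6: variance.** Consider one entry of $U(\eta,X)$ or $U(X,X)$. Its first term has variance at most $C/N$, by Lemma 2. Its second term has the form $\mathbf a^\top\mathbf b$, for independent random vectors of dimension at most $Ch^{-d}$.

By Bessel's inequality, the means of $\mathbf a$ and $\mathbf b$ have norm at most $C$. The Gaussian and Lebesgue $L^2$ norms are equivalent on $\mathcal Q$. Lemma 2 thus bounds their covariance matrices $\Sigma_{\mathbf a},\Sigma_{\mathbf b}$ by $(C/N)I$. Consequently,

$$\operatorname{Var}(\mathbf a^\top\mathbf b)=(\mathbb E\mathbf a)^\top\Sigma_{\mathbf b}\,\mathbb E\mathbf a+(\mathbb E\mathbf b)^\top\Sigma_{\mathbf a}\,\mathbb E\mathbf b+\operatorname{tr}(\Sigma_{\mathbf a}\Sigma_{\mathbf b})\le C\Big(\frac1T+\frac{h^{-d}}{T^2}\Big).$$

The choice of $h$ gives $\nu^2h^{2\ell}\le\Psi_T$ and $h^{-d/2}/T\le C(\Psi_T+1/T)$. Since $\Psi_T\le T^{-4\ell/(d+4\ell)}$, the variances tend to zero uniformly. Chebyshev's inequality and (14) give

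$$\|U(X,X)^{-1}\|\le C,\qquad \|U(\eta,X)\|\le C\big(\zeta+T^{-1/2}+\Psi_T\big)$$

with the required probability. □

## A.6 PROOF OF COROLLARY 1

*Proof.* Let $k^\star=(d-4\ell)/(8\ell)$. If $k^\star\le0$, then $\Psi_T\le T^{-1/2}$, and Theorem 3 gives the claim.

Otherwise, put $\lambda=8\ell/(d+4\ell)\in(0,1)$. Then

$$\Psi_T=\zeta^{1-\lambda}\big(\nu^{1/\lambda}\sigma^{-k^\star}T^{-1/2}\big)^{\lambda}\le\zeta+\sigma^{-k^\star}T^{-1/2}.$$

So Theorem 3 gives the bound for every $k\ge k^\star$.

Suppose that the bound holds for some $k<k^\star$, with constant $C$. Take $\zeta=\sigma$ and $T=\lfloor(M\sigma)^{-2/\lambda}\rfloor$ for a fixed $M$, and let $\sigma\to0$. Then $\Psi_T\ge M\sigma$, while

$$\sigma^{-k}T^{-1/2}=\mathcal O(\sigma^{1+k^\star-k})=o(\sigma).$$

The assumed error bound is eventually at most $2C\sigma$. Theorem 2 gives error at least $cM\sigma$ with probability at least $1/3$. Choosing $M>2C/c$ yields a contradiction. □
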